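\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Ncut}{\mathrm{NCut}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\gvol}{\mathrm{gvol}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{Tightness of Constrained 1-Spectral Clustering via Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must-link and cannot-link constraints can be built into the normalized cut
problem without losing its tight continuous relaxation, as Rangapuram and Hein
have shown. Earlier proofs expand a function over all of its threshold sets, by
the co-area formula or the Lov\'asz extension, and bound the balancing term by
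convex duality. We give a proof whose only tool is the triangle inequality for
two real numbers, with its equality case. It shows that a function with three
or more values is never better than both of its truncations at an intermediate
value. For positive vertex weights the comparison is strict, so the same
argument also shows that every minimizer of the relaxation is two-valued.
\end{abstract}

\section{Introduction}

In constrained clustering one is told that certain pairs of items belong to the
same group (must-link) and that others belong to different groups (cannot-link)
\cite{Wag01}. When the items are the vertices of a similarity graph, it is
natural to look for the partition of smallest normalized cut \cite{ShiMal00}
among those which respect this information.

Without constraints, balanced cut problems can be rewritten exactly as the
minimization of a ratio with the total variation in the numerator
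\cite{SB10,HeiBue10,HeiSet11}. Rangapuram and Hein \cite{RanHei12} carried this
over to the constrained normalized cut. Their main result, Theorem~2.2 of that
paper, says that a penalized cut criterion $\hat F_\gamma$ and a continuous
functional $F_\gamma$ have the same minimum, and that a minimizer of the latter
yields a minimizer of the former. Their Theorem~2.3 is the consequence for hard
constraints. B\"uhler et al.\ \cite{Bue13} and J.~Jost and Zhang \cite{JosZha21}
later treated general ratios of set functions. These results all compare the
continuous functional with a sum or an integral over all threshold sets.

In this paper we prove both theorems of \cite{RanHei12} without such a
comparison and without using any earlier result. We cut a function $f$ at one
of its intermediate values $t$ into $\max(f,t)$ and $\min(f,t)$ and keep the
better piece. This removes a value and does not increase $F_\gamma$, so after
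finitely many steps we reach a partition. If the vertex weights are positive,
each step strictly decreases $F_\gamma$, and hence \emph{every} minimizer is an
indicator function up to scale and shift. That property is asserted in
\cite{RanHei12}, but the inequality proved there is not strict and gives it only
for \emph{some} minimizer.

The splitting itself is classical. It is used to describe the extreme points of
total variation balls, a subject going back to Fleming \cite{Fle60}; see
\cite[Section~3]{BonGus19}. Additivity under this splitting is called horizontal
additivity in the axiomatic theory of Lov\'asz extensions \cite{CouMar11}.
Closest in spirit to our proof is the extreme point argument of Szlam and
Bresson \cite{SB10} for the unconstrained problem; see also
\cite[Section~1.1]{BLUB12}. Our contribution is to apply the splitting directly
to the ratio $F_\gamma$, whose numerator need not be convex, and to observe that
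centering at the mean makes the descent strict. Section~\ref{sec:compare}
compares the proofs in more detail.

\medskip\noindent
{\bf Notation.}
We keep the setting of \cite{RanHei12}. The graph $G$ is connected and has
vertex set $V=\{1,\dots,n\}$ with $n\ge2$, symmetric edge weights $w_{ij}\ge0$,
and vertex weights $b_i\ge0$ which are not all zero. We write $b>0$ if all $b_i$
are positive, as they are for the ratio cut ($b_i=1$) and the usual normalized
cut ($b_i=\sum_jw_{ij}$). A set $C\subset V$ has complement $\overline C$,
indicator vector $\ones_C$ and volume $\gvol(C)=\sum_{i\in C}b_i$, and
$\ones=\ones_V$. Further,
\[
\cut(C,\overline C)=2\sum_{i\in C,\,j\in\overline C}w_{ij},\qquad
\bal(C)=\frac{2\,\gvol(C)\,\gvol(\overline C)}{\gvol(V)},\qquad
\Ncut(C,\overline C)=\frac{\cut(C,\overline C)}{\bal(C)}.
\]
Both sides of a partition $(C,\overline C)$ are always non-empty. We put
$x/0=\infty$ for $x>0$, which matters only if some $b_i$ vanishes.

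\section{The Penalized Normalized Cut Problem}

The must-link and cannot-link pairs are recorded in symmetric $0/1$ matrices
$(q^m_{ij})$ and $(q^c_{ij})$ with zero diagonal.

\begin{definition}
A partition is \textbf{consistent} if it separates every cannot-link pair and
no must-link pair.
\end{definition}

For $\gamma\ge0$ the penalized criterion is
\[
\hat F_\gamma(C)=\frac{\cut(C,\overline C)+\gamma\,\hat T(C)}{\bal(C)},\qquad
\hat T(C)=2\sum_{i\in C,\,j\in\overline C}q^m_{ij}
+\sum_{i,j\in C}q^c_{ij}+\sum_{i,j\in\overline C}q^c_{ij}.
\]
The penalty $\hat T$, written $\hat M+\hat N$ in \cite{RanHei12}, counts each
violated constraint twice. For large $\gamma$ it enforces all constraints. We
need this only for Theorem~\ref{th:hard}, and include the argument of
\cite{RanHei12} for completeness.

\begin{theorem}\label{th:set}
Suppose that some consistent partition has normalized cut $\lambda$ and that
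$\gamma\ge\gvol(V)\lambda/4$. Then minimizing $\hat F_\gamma$ over all partitions
and minimizing $\Ncut$ over the consistent ones give the same value and the same
minimizers.
\end{theorem}

\begin{proof}
The two criteria agree on consistent partitions, so
$\min\hat F_\gamma\le\lambda$. An inconsistent partition $(D,\overline D)$ has
$\cut(D,\overline D)>0$, $\hat T(D)\ge2$ and $\bal(D)\le\gvol(V)/2$. Hence
$\hat F_\gamma(D)>4\gamma/\gvol(V)\ge\lambda$, and $D$ is not a minimizer.
\end{proof}

\subsection{Tightness of the continuous relaxation via truncation}

For non-constant $f\in\R^n$, the functional of \cite{RanHei12} is
$F_\gamma(f)=R_\gamma(f)/S(f)$, where
\begin{align*}
R_\gamma(f)&=\sum_{i,j=1}^n(w_{ij}+\gamma q^m_{ij})\,|f_i-f_j|
+\gamma\sum_{i,j=1}^nq^c_{ij}\,\big(\max f-\min f-|f_i-f_j|\big),\\
S(f)&=\sum_{i=1}^nb_i\,|f_i-m(f)|,\qquad
m(f)=\frac{1}{\gvol(V)}\sum_{i=1}^nb_if_i .
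\end{align*}
All terms of $R_\gamma(f)$ are non-negative, and $R_\gamma(f)>0$ because $G$ is
connected. The \emph{threshold sets} of $f$ are the sets $\{i: f_i>s\}$ with
$\min f\le s<\max f$. A two-valued function has exactly one threshold set, and
there the discrete and continuous criteria agree, as computed in
\cite{RanHei12}.

\begin{lemma}\label{le:two}
If $(C,\overline C)$ is a partition, $\alpha>0$ and $\beta\in\R$, then
$F_\gamma(\alpha\ones_C+\beta\ones)=\hat F_\gamma(C)$.
\end{lemma}

\begin{proof}
Shifts and positive scalings leave $F_\gamma$ unchanged, so consider $\ones_C$.
The first sum in $R_\gamma$ picks out the separated pairs and the second the
unseparated ones, giving $\cut(C,\overline C)+\gamma\hat T(C)$. With
$p=m(\ones_C)=\gvol(C)/\gvol(V)$, the denominator is
$(1-p)\,\gvol(C)+p\,\gvol(\overline C)=\bal(C)$.
\end{proof}

To handle all other functions we use that, for real $x$ and $y$,
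\begin{equation}\label{eq:tri}
|x+y|\le|x|+|y|,\quad\text{with equality if and only if } xy\ge0 .
\end{equation}

\begin{lemma}\label{le:trunc}
Let $t=f_k$ satisfy $\min f<t<\max f$, and put $u_i=\max(f_i,t)$ and
$v_i=\min(f_i,t)$. Then $u$ and $v$ are non-constant and
\[
F_\gamma(f)\ \ge\ \min\{F_\gamma(u),F_\gamma(v)\}.
\]
The inequality is strict if $b>0$.
\end{lemma}

\begin{proof}
The ranges $\max u-\min u=\max f-t$ and $\max v-\min v=t-\min f$ are positive
and add up to the range of $f$. Since $u+v=f+t\ones$, we also have
\[
f_i-f_j=(u_i-u_j)+(v_i-v_j),\qquad
f_i-m(f)=\big(u_i-m(u)\big)+\big(v_i-m(v)\big).
\]
In the first identity the two summands never have opposite signs, as $u$ and $v$
are non-decreasing functions of $f$. So \eqref{eq:tri} gives
$R_\gamma(f)=R_\gamma(u)+R_\gamma(v)$ and $S(f)\le S(u)+S(v)$, whence
\begin{equation}\label{eq:med}
F_\gamma(f)\ \ge\ \frac{R_\gamma(u)+R_\gamma(v)}{S(u)+S(v)}
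\ \ge\ \min\{F_\gamma(u),F_\gamma(v)\}.
\end{equation}
If $b>0$, then $m(v)<t<m(u)$, while $u_k=v_k=t$. At $i=k$ the summands of the
second identity therefore have opposite signs. Thus $0<S(f)<S(u)+S(v)$, and the
first inequality in \eqref{eq:med} is strict.
\end{proof}

The main theorem follows by repeating this step.

\begin{theorem}\label{th:tight}
Let $\gamma\ge0$. Every non-constant $f\in\R^n$ has a threshold set $C$ with
$\hat F_\gamma(C)\le F_\gamma(f)$. Moreover,
\[
\min_{\emptyset\ne C\subsetneq V}\hat F_\gamma(C)
\ =\ \min_{f\in\R^n\ \text{non-constant}}F_\gamma(f),
\]
and the best threshold set of any minimizer on the right is a minimizer on the
left. If $b>0$, the minimizers on the right are exactly the functions
$\alpha\ones_C+\beta\ones$ with $\alpha>0$, $\beta\in\R$ and $C$ a minimizer on
the left.
\end{theorem}

\begin{proof}
As long as $f$ takes three or more values, replace it by the better of the two
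truncations in Lemma~\ref{le:trunc}. This does not increase $F_\gamma$, removes
the largest or the smallest value, and creates no new value and no new threshold
set. We end at a two-valued function, and Lemma~\ref{le:two} gives the first
claim.

Hence $F_\gamma\ge\min\hat F_\gamma$, and by Lemma~\ref{le:two} equality holds at
the indicator of an optimal set. The first claim, applied to a minimizer of
$F_\gamma$, now provides an optimal threshold set. If $b>0$, the strict
inequality in Lemma~\ref{le:trunc} excludes minimizers with three or more values,
and Lemma~\ref{le:two} identifies the two-valued ones.
\end{proof}

For hard constraints we obtain the second result of \cite{RanHei12}, with the
same bound on $\gamma$.

\begin{theorem}\label{th:hard}
Suppose that some consistent partition has normalized cut $\lambda$ and that
$\gamma\ge\gvol(V)\lambda/4$. Then
\[
\min_{(C,\overline C)\ \text{consistent}}\Ncut(C,\overline C)
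\ =\ \min_{f\in\R^n\ \text{non-constant}}F_\gamma(f),
\]
and the best threshold set of any minimizer $f$ of $F_\gamma$ defines an optimal
consistent partition. If $b>0$, then $f$ is the indicator of this set up to scale
and shift.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:set}, the problem on the left has the same value and the same
minimizers as the problem on the left in Theorem~\ref{th:tight}.
\end{proof}

We add two comments on the hypotheses. First, the proof of
Theorem~\ref{th:tight} uses only that the constraint matrices are symmetric and
non-negative, so it covers degree-of-belief and contradictory constraints.
Second, $b>0$ is assumed only for the statement that all minimizers are
two-valued, and there it cannot be dropped. On the path $1-2-3$ with unit edge
weights, no constraints and $b=(1,0,1)$, one has
\[
F_\gamma(f)=2\,\frac{|f_1-f_2|+|f_2-f_3|}{|f_1-f_3|},
\]
which is minimized by $(1,s,0)$ for every $s\in[0,1]$.

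\section{Truncation versus Expansion over Threshold Sets}\label{sec:compare}

The evaluation on indicators and the penalty estimate are common to our proof
and the earlier ones. The difference lies in the inequality
$F_\gamma\ge\min\hat F_\gamma$, which \cite{RanHei12} obtains in four steps:
\begin{enumerate}
\item co-area formulas for the graph, the two constraint graphs and the range,
which write $R_\gamma(f)$ as an integral over threshold sets;
\item the representation of $S$ as the support function of a symmetric convex set
orthogonal to $\ones$;
\item a lower bound for the integral, for each vector of that set, in terms of
the best threshold set;
\item a summation by parts over the sorted entries of $f$, followed by a supremum
over the convex set.
\end{enumerate}
The proof of \cite[Theorem~1(b)]{Bue13} carries out steps 2--4 with finite sums.
To apply it to $F_\gamma$ one must also identify the relevant Lov\'asz
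extensions, which is step~1. L.~Jost, Setzer and Hein \cite{JosSetHei13} shorten
steps 2 and 4 by pairing a subgradient with the expansion of $f$ over its
threshold sets. In \cite[Proposition~3.1]{JosZha21} the comparisons of numerator
and denominator with their Lov\'asz extensions are hypotheses, so they remain to
be verified for $F_\gamma$. The extreme point argument \cite{SB10,BLUB12} rests on
the numerator being a norm on the functions of mean zero. This fails here in
general, because the cannot-link terms $|f_i-f_j|$ enter with a negative sign.

Lemma~\ref{le:trunc} and its iteration replace all four steps. Splitting
\emph{both} truncations again and again would recover the co-area formula, so the
two approaches are related. Since we discard one piece each time, neither that
formula nor an expansion of $f$ is ever needed, and no convex duality enters.

The shorter argument also gives more, since the last assertion of
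Theorem~\ref{th:tight} is false in the generality of \cite{Bue13,JosZha21}.
Those results apply equally to the denominator
$\sum_{i,j}b_ib_j|f_i-f_j|/\gvol(V)$, which also extends $\bal$. With this
denominator, on the complete graph with unit weights and no constraints, every
non-constant function has ratio $n$ and is a minimizer. It is the centering at
the mean in $S$ that forces minimizers to be partitions.

\end{document}
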